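\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{a4wide,amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\ck}{{\mathcal K}}
\newcommand{\cf}{{\mathcal F}}
\newcommand{\ind}[1]{{\mathbf 1}_{\{#1\}}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\hyp}[1]{\textup{(${\mathcal A}$#1)}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title[A short proof for randomly truncated algorithms]{A short proof of the
almost sure convergence of randomly truncated stochastic algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of \citet{Lelong} on the almost sure
convergence of randomly truncated stochastic algorithms under a local condition
on the noise. The usual route is to show that the iterates are bounded and then,
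by a second argument, that they converge. Here a single induction yields the
convergence directly, and the finiteness of the number of truncations follows
from it. The proof is pathwise and self-contained.
\end{abstract}

\maketitle

\section{Introduction}

To find a zero of a function $u$ whose values are only observed with errors
$\delta M_n$, \citet{RM} introduced the recursion
\begin{equation*}
  X_{n+1} = X_n - \gamma_{n+1} u(X_n) - \gamma_{n+1} \delta M_{n+1},
\end{equation*}
with small positive gains $\gamma_n$. When $u$ grows faster than linearly, the
iterates may overshoot and escape to infinity. The remedy of \citet{CZ} is to
restart the recursion whenever it leaves a compact set, and to enlarge that set
at each restart.

This algorithm was analysed by \citet{CZ} and \citet{CGG} under global
conditions on the noise, and by \citet{Delyon} under local ones. The theorem of
\citet{Lelong}, which is our subject, only asks that
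$\sum_n \gamma_{n+1}\delta M_{n+1}$ converge when the sum is restricted to the
times spent in a ball centred at the root.

The proofs we know of have two stages: the iterates are shown to be bounded, and
bounded iterates are then shown to converge. This is the scheme of \citet{Chen},
as summarised in \citet[Section~IV]{LC}. It is also that of \citet{AMP} and
\citet[Section~4.1]{FMSV}. These works cover more general Lyapunov functions and
noises. In the present setting, the shortest proof known to us is Lelong's own.
Each of its two stages has its own auxiliary sequence and its own Lyapunov
estimate. The first also needs an argument by contradiction along a subsequence,
and the second an analysis of last passage times in a small ball.

We show that one stage is enough. By construction, the algorithm returns
infinitely often to some ball. In that ball we prove one inequality,
\eqref{eq:key} below, whose iteration is already a convergence statement. Thus
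one auxiliary sequence, one estimate and one induction suffice.

The ingredients are known. Subtracting the remainder of the noise series is a
classical device. We use the localised form found in \citet{Lelong}, whose proof
also contains the two observations gathered in our Lemma~\ref{lem}. The
principle that repeated returns to a compact set force convergence goes back at
least to \citet{KC}. Inequality~\eqref{eq:key} is a local version of the
condition of \citet{Dvoretzky}, and we iterate it pathwise in the manner of
\citet{DS}. Our contribution is to combine these ideas so that no separate
stability argument is needed. No result of these papers is invoked.

Section~\ref{sec:frame} describes the algorithm. Section~\ref{sec:as} states the
convergence theorem, first under verifiable conditions (Theorem~\ref{thm:cor})
and then in its general form (Theorem~\ref{thm:main}). The latter is proved in
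Section~\ref{sec:proof}.

\section{General framework}
\label{sec:frame}

We write $(\cdot\,|\,\cdot)$ and $\norm{\cdot}$ for the Euclidean inner product
and norm. Let $Z$ be a random variable in $\R^m$ and let
$U\colon \R^d\times\R^m\to\R^d$ be measurable. Throughout, the function
\begin{equation*}
  u(x) = \E(U(x,Z)), \qquad x\in\R^d,
\end{equation*}
is assumed to be well defined and continuous.

The data of the algorithm are independent copies $(Z_n)_{n\ge1}$ of $Z$,
positive numbers $(\gamma_n)_{n\ge1}$, compact sets $(\ck_j)_{j\ge0}$ with
\begin{equation}
  \label{eq:compacts}
  \bigcup_{j\ge0}\ck_j=\R^d
  \qquad\text{and}\qquad
  \ck_j\subset \mathrm{int}(\ck_{j+1}) \quad\text{for all } j,
\end{equation}
and a deterministic point $X_0\in\ck_0$. Starting from $\sigma_0=0$, we set
$\delta M_{n+1}=U(X_n,Z_{n+1})-u(X_n)$ and
\begin{align}
  \label{eq:half}
  X_{n+\frac12} &= X_n-\gamma_{n+1}u(X_n)-\gamma_{n+1}\delta M_{n+1},\\
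  \label{eq:algo}
  (X_{n+1},\sigma_{n+1}) &=
  \begin{cases}
    (X_{n+\frac12},\,\sigma_n) & \text{if } X_{n+\frac12}\in\ck_{\sigma_n},\\
    (X_0,\,\sigma_n+1) & \text{otherwise.}
  \end{cases}
\end{align}
In the second case we call $n$ a \emph{truncation time}, so that $\sigma_n$
counts the truncation times before $n$. The iterate $X_n$ is measurable with
respect to $\cf_n=\sigma(Z_1,\dots,Z_n)$.

\section{Almost sure convergence}
\label{sec:as}

The following two statements are Theorems~1 and~2 of \citet{Lelong}; see
Remark~\ref{rem:gain} about Hypothesis~\hyp4.

\begin{thm}
  \label{thm:cor}
  Suppose that
  \begin{itemize}
  \item[\hyp1] for some $x^\star\in\R^d$, we have $u(x^\star)=0$ and
    $(u(x)\,|\,x-x^\star)>0$ whenever $x\ne x^\star$;
  \item[\hyp2] $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2<\infty$;
  \item[\hyp3] $x\mapsto\E(\norm{U(x,Z)}^2)$ is locally bounded.
  \end{itemize}
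  Then, almost surely, $X_n\to x^\star$ and there are finitely many truncation
  times.
\end{thm}

This is a special case of the main theorem, which makes no second moment
assumption.

\begin{thm}
  \label{thm:main}
  Suppose that \hyp1 holds and that
  \begin{itemize}
  \item[\hyp4] $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$;
  \item[\hyp5] for each $q>0$,
    $\sum_n\gamma_{n+1}\delta M_{n+1}\ind{\norm{X_n-x^\star}\le q}$ is almost
    surely convergent.
  \end{itemize}
  Then, almost surely, $X_n\to x^\star$ and there are finitely many truncation
  times.
\end{thm}

\begin{rem}
  \label{rem:gain}
  \citet{Lelong} takes the gains to be decreasing, which we do not need. The
  condition $\gamma_n\to0$ is left implicit in his statement, but it is used in
  his proof (Equation~(9) of the arXiv version) and cannot be dropped. Indeed,
  take $d=1$, $U(x,z)=x+x^3$, $X_0=1$ and $\gamma_n=2+1/n$. The noise is zero
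  and the other hypotheses hold with $x^\star=0$. Yet
  $|X_{n+\frac12}|\ge|X_n|$, so $|X_n|\ge1$ for all $n$.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:cor}]
  Clearly \hyp2 implies \hyp4. Fix $q>0$ and let $C$ be a bound for
  $\E(\norm{U(x,Z)}^2)$ on the ball $\norm{x-x^\star}\le q$. Since $Z_{n+1}$ is
  independent of $\cf_n$, the $n$-th term of the series in \hyp5 is centred
  given $\cf_n$ and has second moment at most $C\gamma_{n+1}^2$. The partial
  sums therefore form a martingale bounded in $\mathbb L^2$, and such a
  martingale converges almost surely. So \hyp5 holds and
  Theorem~\ref{thm:main} applies.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

We need two immediate properties of the truncation rule. They hold on every path
and use none of Hypotheses \hyp1--\hyp5.

\begin{lemma}
  \label{lem}
  \textup{(i)} We have $\liminf_n\norm{X_n}<\infty$.
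  \textup{(ii)} If $B\subset\R^d$ is bounded, only finitely many truncation
  times $n$ satisfy $X_{n+\frac12}\in B$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  After a translation, $x^\star=0$. Almost surely, the series in \hyp5 converges
  for all integers $q\ge1$. We fix such a path; everything below may depend on
  it. By Lemma~\ref{lem}(i), we can choose an integer
  $R>\liminf_n\norm{X_n}$. Put
  \begin{equation*}
    I=\{n : \norm{X_n}\le R+1\},
    \qquad
    Y_n=X_n-\sum_{k\ge n}\gamma_{k+1}\delta M_{k+1}\ind{k\in I}.
  \end{equation*}
  The sum is the remainder of a convergent series, so $Y_n-X_n\to0$.

  As $n\to\infty$ in $I$, the vector $u(X_n)$ stays bounded, while
  $\gamma_{n+1}u(X_n)\to0$ by \hyp4 and $\gamma_{n+1}\delta M_{n+1}\to0$ by
  \hyp5. Hence $(X_{n+\frac12})_{n\in I}$ is bounded and, by
  Lemma~\ref{lem}(ii), $I$ contains only finitely many truncation times. For
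  every other $n\in I$, \eqref{eq:half} reads
  $Y_{n+1}=Y_n-\gamma_{n+1}u(X_n)$. Thus, as $n\to\infty$ in $I$, we have
  $Y_{n+1}-X_n\to0$ and
  \begin{equation}
    \label{eq:step}
    \norm{Y_{n+1}}^2-\norm{Y_n}^2
    =-\gamma_{n+1}\,(u(X_n)\,|\,Y_n+Y_{n+1})
    =-\gamma_{n+1}\bigl[\,2\,(u(X_n)\,|\,X_n)+o(1)\bigr].
  \end{equation}

  Fix $0<\varepsilon<R$. By \hyp1 and the continuity of $u$, the minimum $c$ of
  $(u(x)\,|\,x)$ over $\varepsilon/2\le\norm{x}\le R+1$ is positive. For all
  large $n$,
  \begin{equation}
    \label{eq:key}
    \norm{Y_n}\le R
    \quad\Longrightarrow\quad
    \norm{Y_{n+1}}^2\le
    \max\bigl(\varepsilon^2,\ \norm{Y_n}^2-c\,\gamma_{n+1}\bigr).
  \end{equation}
  Indeed, such an $n$ lies in $I$ because $Y_n-X_n\to0$. If
  $\norm{X_n}<\varepsilon/2$, the first bound holds because $Y_{n+1}-X_n\to0$
  along $I$. Otherwise the second one holds by \eqref{eq:step}.

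  Since $\liminf_n\norm{Y_n}<R$, there is an $N$ such that $\norm{Y_N}\le R$ and
  \eqref{eq:key} holds for all $n\ge N$. By induction,
  \begin{equation*}
    \norm{Y_n}^2\le
    \max\Bigl(\varepsilon^2,\ R^2-c\sum_{k=N+1}^{n}\gamma_k\Bigr)
    \qquad\text{for all } n\ge N;
  \end{equation*}
  the right-hand side never exceeds $R^2$, so \eqref{eq:key} applies at each
  step. As $\sum_k\gamma_k=\infty$, we get $\norm{Y_n}\le\varepsilon$ for all
  large $n$. Since $\varepsilon$ is arbitrary, $Y_n\to0$, and so $X_n\to0$. In
  particular all large integers belong to $I$, which contains only finitely many
  truncation times.
\end{proof}

It remains to check the lemma.

\begin{proof}[Proof of Lemma~\ref{lem}]
  (i) If the number of truncation times is finite, say $j$, then $X_n\in\ck_j$
  for all large $n$. Otherwise $X_n=X_0$ infinitely often.

  (ii) By \eqref{eq:compacts}, the interiors of the $\ck_j$ form an increasing
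  open cover of the compact set $\overline B$, so $B\subset\ck_j$ for some $j$.
  A truncation with $X_{n+\frac12}\in B$ requires $\sigma_n<j$ and increases
  $\sigma_n$ by one. It can therefore occur at most $j$ times.
\end{proof}

\begin{rem}
  The restart point only appears in the proof of Lemma~\ref{lem}(i). The
  argument thus also covers the variant in Remark~1 of \citet{Lelong}, where the
  algorithm restarts from a point of a fixed compact set chosen as a function of
  the past.
\end{rem}

\end{document}
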